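# THE ROOT-$n$ CENTRAL LIMIT THEOREM IN $L_1$ FOR KERNEL ESTIMATES OF ARBITRARY DENSITIES

Claude

*Autonomous unpublished manuscript*

> Write $J_n$ for the $L_1$ distance between an arbitrary density $f$ on $R^d$ and its kernel estimate, with kernel $K$ and nonrandom bandwidth $h$. Put $Z_n=\sqrt n(J_n-EJ_n)$ and $\sigma_n^2=\operatorname{Var}Z_n$. When $K$ is a density, we bound the difference between the cumulant generating functions of $Z_n$ and $N(0,\sigma_n^2)$ in terms of $n$ and $EJ_n$, uniformly in $f$, $K$, $h$ and $d$. The Lévy distance between these laws therefore tends to zero whenever $J_n\to0$ in probability. For fixed $f$ and any integrable $K$, the condition $h\to0$ suffices, and the approximation extends to moderate deviations. We determine $\sigma_n^2$ up to $o(1)$ when, in addition, $K$ is square integrable and $nh^d\to\infty$. This variance can tend to zero, and division by $\sigma_n$ is not always allowed: if $K$ is a bounded density with compact support, then for every consistent bandwidth sequence, $Z_n/\sigma_n$ has a nonnormal subsequential limit for a residual set of densities.

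*Key words and phrases.* Density estimation, kernel estimate, $L_1$ error, central limit theorem, moderate deviations.

## 1. Introduction

Devroye (1983) proved that a nonnegative kernel estimate which is weakly $L_1$ consistent for one density is exponentially consistent for all densities. We show that weak consistency also makes the root-$n$ fluctuations of the error Gaussian, again with no condition on the density.

Let $X,X_1,\dots,X_n$ be independent, with law $\mu$ and density $f$ on $R^d$. Let $K$ be integrable with $\int K=1$, let $h=h_n>0$ be nonrandom, and put $K_h(x)=h^{-d}K(x/h)$. Define

$$f_n(x)=\frac1n\sum_{i=1}^nK_h(x-X_i),\qquad g_h=Ef_n,\qquad J_n=\int|f_n-f|,$$

$$Z_n=\sqrt n\,(J_n-EJ_n),\qquad \sigma_n^2=\operatorname{Var}Z_n,\qquad \Psi_n(\lambda)=\log Ee^{\lambda Z_n}-\sigma_n^2\lambda^2/2 .$$

One always has $\sigma_n\le\int|K|$. The standard normal density and distribution function are $\varphi$ and $\Phi$.

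**THEOREM 1.** *Let $f$ be any density on $R^d$.*

(i) *Let $K$ be a density, and let $B=\int|g_h-f|$, so that $B\le EJ_n$. There is an absolute constant $C$ such that for all $n,d,h,f,K$ and all real $\lambda$,*

$$|\Psi_n(\lambda)|\le C\lambda^2\{(1+\lambda^2)(B^{1/6}+1/n)\}^{1/4}.$$

(ii) *Let $d$, $f$ and $K$ be fixed, where $K$ may take negative values. If $\lambda_n\ge1$ and $\lambda_n^2(h^d+1/n)\to0$, then*

$$\sup_{0<|\lambda|\le\lambda_n}|\Psi_n(\lambda)|/\lambda^2\to0 .$$

(iii) *Let $K$ have compact support, and put $p_h=\sup_x\mu(x+[0,h)^d)$. There is a constant $C(K,d)$ such that, whenever $\sigma_n>0$,*

$$\sup_z|P(Z_n\le\sigma_nz)-\Phi(z)|\le C(K,d)\left(\frac{\sqrt{p_h}}{\sigma_n^2}+\frac1{\sigma_n^3\sqrt n}\right).\qquad\square$$

By passing to subsequences on which $\sigma_n$ converges, we see that the Lévy distance between the law of $Z_n$ and $N(0,\sigma_n^2)$ tends to zero in two situations. By (i), it does so if $K\ge0$ and $J_n\to0$ in probability, even when the density, the kernel and the dimension change with $n$. By (ii), it does so for fixed $f$ and $K$ as soon as $h\to0$.

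In the second situation, if $\liminf\sigma_n>0$, the Gärtner–Ellis theorem also gives

$$\log P(\pm Z_n\ge x_n)\sim-\frac{x_n^2}{2\sigma_n^2}\qquad\text{when } x_n\to\infty,\quad x_n^2(h^d+1/n)\to0 .$$

Section 3 treats other linear estimates. Section 4 evaluates $\sigma_n$ and gives conditions under which it stays away from zero. Section 5 shows that $Z_n/\sigma_n$ is not asymptotically normal for all $f$. We center at $EJ_n$ throughout and do not give an expansion of it.

The problem of finding the limit law of $J_n$ goes back to Devroye and Györfi (1985). Distribution-free variance and tail bounds are in Devroye (1988, 1991). Csörgő and Horváth (1988) and Horváth (1991) proved central limit theorems under regularity conditions on $f$; see also Beirlant and Mason (1995) and, for histograms, Berlinet, Devroye and Györfi (1995).

The closest earlier result is due to Mason (Eggermont and LaRiccia, 2001, Theorem 8.9) and Giné, Mason and Zaitsev (2003). It holds for all densities on the line, but it concerns $\int|f_n-Ef_n|$ rather than the error, and it assumes a bounded kernel with compact support and $nh^2\to\infty$. Zaitsev (2014, 2018) obtained rates and moderate deviations in that setting. Deviations of larger order were studied by Louani (2000) and Gao (2008). The proofs for arbitrary densities use Poissonization and independence of distant blocks. Ours uses neither for (i) and (ii), and this is what permits a bound free of the kernel and the dimension.

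## 2. Proof of Theorem 1

We write the error as a martingale and show that its conditional variances are nearly constant. Lemma 1 concerns averages of functions, each of which sees only the observations in a small set. Lemma 2 approximates the martingale increments by such averages. Together they give Lemma 3, a general inequality for sums in $L_1$. Lemma 4 shows that a small bias makes this inequality effective, and Lemma 5 is needed for (iii) only. Unless stated otherwise, $C$ is an absolute constant that may change from line to line.

In Lemmas 1, 2, 3 and 5, $\mu$ is a probability measure on any measurable space. We put $P=\mu^n$, and $H(Q|P)$ denotes relative entropy. We use the standard implication

$$\log Ee^{\theta(F-EF)}\le v\theta^2/2\ \text{ for all }\theta\quad\Longrightarrow\quad|E_QF-EF|\le\sqrt{2vH(Q|P)}. \tag{1}$$

Its hypothesis holds with $v=n$ if changing one observation changes $F$ by at most 2 (Boucheron, Lugosi and Massart, 2013, Chapters 4 and 6).

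For a set $N$, let $T_N$ fix the points of $N$ and send all other points to one extra symbol. A function of the sample is *local to $N$* if it is a function of $(T_NX_1,\dots,T_NX_n)$. All indexed families below are jointly measurable.

**LEMMA 1.** (*Averages of local functions*). *Let $\pi$ be a finite measure, and let the sets $N_t$ satisfy $\mu(N_t)\le1/2$ for all $t$ and $\pi\{t:y\in N_t\}\le q$ for all $y$. Let the functions $F_t$ be uniformly bounded, with $F_t$ local to $N_t$, and put $F=\int F_t\,\pi(dt)$. Then*

$$\operatorname{Var}F\le5q\int\operatorname{Var}F_t\,\pi(dt). \tag{2}$$

*If $|F_t|\le1$ and $\pi$ has mass at most one, then for every probability measure $Q\ll P$,*

$$|E_QF-EF|\le\sqrt{10qH(Q|P)}. \tag{3}$$

**PROOF OF LEMMA 1.** Let $Q_t,P_t$ be the images of $Q,P$ when $T_{N_t}$ is applied to every coordinate. We claim that

$$\int H(Q_t|P_t)\,\pi(dt)\le5qH(Q|P). \tag{4}$$

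First let $n=1$. Put $w=dQ/d\mu$, $\ell(v)=v\log v-v+1\ge0$, $N=N_t$ and $\beta=Q(N)-\mu(N)$. Then

$$H(Q_t|P_t)=\int_N\ell(w)\,d\mu+\mu(N^c)\,\ell\{Q(N^c)/\mu(N^c)\}.$$

We have $(v-1)^2/\{2\max(v,1)\}\le\ell(v)\le(v-1)^2$. Hence the second term is at most $2\beta^2$, while by Jensen's inequality the first is at least $\beta^2/2$. Thus $H(Q_t|P_t)\le5\int_{N_t}\ell(w)\,d\mu$, and integration over $t$ gives (4).

For general $n$, let $Q^i$ be the conditional law under $Q$ of $X_i$ given $X_1,\dots,X_{i-1}$. The chain rule and convexity give $H(Q_t|P_t)\le\sum_iE_QH(Q^i_t|\mu_t)$. Apply the case $n=1$ to each $Q^i$, and use $\sum_iE_QH(Q^i|\mu)=H(Q|P)$. This proves (4).

Inequality (3) follows from (4) and the inequalities of Pinsker and Cauchy–Schwarz. For (2), take $dQ=\{1+\varepsilon(F-EF)\}dP$ in (4) and let $\varepsilon\to0$. If $\tilde F_t$ is the conditional expectation of $F$ given $(T_{N_t}X_i)_{i\le n}$, we obtain $\int\operatorname{Var}\tilde F_t\,d\pi\le5q\operatorname{Var}F$. Therefore

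$$\operatorname{Var}F=\int\operatorname{Cov}(F_t,\tilde F_t)\,d\pi\le\Big(\int\operatorname{Var}F_t\,d\pi\Big)^{1/2}(5q\operatorname{Var}F)^{1/2}.\qquad\square$$

**REMARK 1.** Inequality (4) is a version of Shearer's entropy inequality in which regions of the sample space replace sets of coordinates. For the coordinate analogues of (2) and (3), see Madiman and Barron (2007) and Gavinsky, Lovett, Saks and Srinivasan (2015).

Now let $\nu$ be a $\sigma$-finite measure, let $\|\cdot\|$ be the norm of $L_1(\nu)$, and let $b\in L_1(\nu)$. Suppose that $\|k(\cdot,y)\|\le1$ for all $y$. Put

$$W=\Big\|\sum_{i=1}^nk(\cdot,X_i)-b\Big\|,\qquad Z=\frac{W-EW}{\sqrt n},\qquad\sigma^2=\operatorname{Var}Z,\qquad g(x)=E|k(x,X)|.$$

Points with $g(x)=0$ contribute only a constant to $W$ and will be ignored. For $0<p\le1/4$, define

$$\delta(p)=E\int|k(x,X)|\,I_{\{|k(x,X)|\le g(x)/p\}}\,\nu(dx).$$

Thus $\delta(p)$ is small when a summand has most of its mass in places where it is much larger than its average size.

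Let $\mathcal F_i$ be generated by $X_1,\dots,X_i$, and let $\Delta(s,a)=|s+a|-|s|$. Define

$$S_i=\sum_{j\ne i}k(\cdot,X_j)-b,\qquad D_i(y)=\int\Delta\{S_i(x),k(x,y)\}\,\nu(dx),$$

$$u_i(y)=E\{D_i(y)\mid\mathcal F_{i-1}\},\qquad\bar u_i=\int u_i\,d\mu,\qquad V_i=\int u_i^2\,d\mu-\bar u_i^2 .$$

We have $|D_i|\le1$ and $W=\|S_i\|+D_i(X_i)$, and $S_i$ does not involve $X_i$. The martingale differences of $W$ are therefore

$$d_i=E(W|\mathcal F_i)-E(W|\mathcal F_{i-1})=u_i(X_i)-\bar u_i .$$

Their conditional variances are $V_i\le1$, and $\sigma^2=n^{-1}\sum_iEV_i\le1$.

Finally, put $N_x=\{y:|k(x,y)|>g(x)/p\}$, $k'(x,y)=k(x,y)I_{N_x}(y)$ and $k''=k-k'$. Markov's inequality and $\|k(\cdot,y)\|\le1$ give

$$\mu(N_x)\le p,\qquad\int g(x)I_{N_x}(y)\,\nu(dx)\le p. \tag{5}$$

Let $R_i=\sum_{j\ne i}\{k''(\cdot,X_j)-Ek''(\cdot,X)\}$ and $S_i'=S_i-R_i$. Then $S_i'(x)$ is local to $N_x$. Define $u_i',\bar u_i',V_i'$ as above, with $S_i'$ and $k'$ in place of $S_i$ and $k$. Conditional expectations are always taken under $P$.

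**LEMMA 2.** (*Localization of the increments*). *For $n\ge2$ and $H(Q|P)\le H$,*

$$E_Q\int|u_i-u_i'|\,d\mu\le C\{\delta(p)+pH\}^{1/4},\qquad|E_QV_i-EV_i|\le C\{\delta(p)+pH\}^{1/4}.$$

*Also, $\operatorname{Var}\bar u_i'\le5p$.*

**PROOF OF LEMMA 2.** Write $\delta=\delta(p)$. We may assume that $\delta+pH\le1$. The function $\Delta$ is 1-Lipschitz in $a$, and for every $t>0$,

$$
\begin{aligned}
|\Delta(s+r,a)-\Delta(s,a)|&\le2\min(|r|,|a|)\,I_{\{|s|\le|a|+|r|\}}\\
&\le2|a||r|/t+2|a|\,I_{\{|a|\le t,\ |s|\le2t\}}.
\end{aligned}
$$

Take $t=t(x)=\theta g(x)\sqrt{n/p}$, with $\theta>0$ to be chosen, and put

$$\tilde g(x)=E\big[|k'(x,X)|I_{\{|k'(x,X)|\le t(x)\}}\big]\le g(x).$$

Then

$$\int|u_i-u_i'|\,d\mu\le\delta+\frac2\theta\sqrt{\frac pn}\,E(\|R_i\|\mid\mathcal F_{i-1})+2\int\tilde g\,P(|S_i'|\le2t\mid\mathcal F_{i-1})\,d\nu. \tag{6}$$

Since $|k''|\le g/p$, the Cauchy–Schwarz inequality gives

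$$E\|R_i\|\le\int\{n(g/p)E|k''|\}^{1/2}d\nu\le\sqrt{n\delta/p}.$$

Changing one observation changes $E(\|R_i\|\mid\mathcal F_{i-1})$ by at most 2. By (1), the $Q$-expectation of the middle term of (6) is at most $2(\sqrt\delta+\sqrt{2pH})/\theta$.

For the last term we use the concentration function inequality of Esseen (1968): for independent, identically distributed real variables $Y_j$,

$$\sup_aP\Big(\Big|\sum_{j=1}^mY_j-a\Big|\le2t\Big)\le Ct\,\{mE\min(|Y_1-Y_2|,t)^2\}^{-1/2}.$$

Take $Y_j=k'(x,X_j)$ and $m=n-1$. This variable vanishes with probability at least $3/4$, and otherwise exceeds $g/p$ in absolute value. Hence $E\min(|Y_1-Y_2|,t)^2\ge3g\tilde g/(4p)$, and

$$\tilde g\,P(|S_i'|\le2t)\le C\theta\sqrt{g\tilde g}\le C\theta g .$$

The last term of (6) thus has $P$-expectation at most $C\theta$. By (3) and (5), with $d\pi=\tilde g\,d\nu$, its $Q$-expectation is at most $C\theta+2\sqrt{10pH}$. The first inequality of the lemma follows on letting $\theta$ decrease to $(\delta+pH)^{1/4}$.

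Next, since $|\Delta(s,a)|\le|a|$, we can write $\bar u_i'=\int F_x\,g(x)\nu(dx)$, where $|F_x|\le1$ and $F_x$ is local to $N_x$. By (2), $\operatorname{Var}\bar u_i'\le5p$.

Expanding the squares shows that $(\bar u_i')^2$ and $\int(u_i')^2d\mu$ are integrals over pairs $(x,x')$ of functions bounded by one and local to $N_x\cup N_{x'}$. The respective measures have $\nu\times\nu$-densities

$$g(x)g(x')\qquad\text{and}\qquad E|k(x,X)k(x',X)|.$$

The marginals of both are dominated by $g\,d\nu$. So (3) applies with $q=2p$, and $|E_QV_i'-EV_i'|\le2\sqrt{20pH}$. Finally, $|V_i-V_i'|\le4\int|u_i-u_i'|\,d\mu$. Apply the first inequality of the lemma under both $Q$ and $P$. $\square$

**LEMMA 3.** (*A Gaussian approximation for sums in $L_1$*). *For all $b\in L_1(\nu)$, $0<p\le1/4$ and real $\lambda$,*

$$|\log Ee^{\lambda Z}-\sigma^2\lambda^2/2|\le C\lambda^2\{\delta(p)+\lambda^2(p+1/n)\}^{1/4}.$$

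*The left side never exceeds $\lambda^2/2$.*

**PROOF OF LEMMA 3.** Put $\psi_i(\theta)=\log E(e^{\theta d_i}\mid\mathcal F_{i-1})$. Given $\mathcal F_{i-1}$, the variable $d_i$ lies in an interval of length 2. Hence $0\le\psi_i''\le1$ and $|\psi_i'''|\le2$. With $\theta=\lambda/\sqrt n$ and $A=\sum_i\psi_i(\theta)$, we get

$$0\le A\le\frac{\lambda^2}2,\qquad\Big|A-\frac{\lambda^2}{2n}\sum_iV_i\Big|\le\frac{|\lambda|^3}{3\sqrt n}. \tag{7}$$

Since $Ee^{\lambda Z-A}=1$, we have $0\le\log Ee^{\lambda Z}\le\lambda^2/2$. This proves the last assertion, and we may assume that $\lambda^2\le n$.

Define probability measures by $dQ_1=e^{\lambda Z-A}dP$ and $dQ_2=e^{\lambda Z}dP/Ee^{\lambda Z}$. Then $Ee^{\lambda Z}=E_{Q_1}e^A=1/E_{Q_2}e^{-A}$. By Jensen's inequality,

$$E_{Q_1}A\le\log Ee^{\lambda Z}\le E_{Q_2}A. \tag{8}$$

Moreover,

$$H(Q_1|P)=\sum_iE_{Q_1}\{\theta\psi_i'(\theta)-\psi_i(\theta)\}\le\lambda^2/2 .$$

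By (1) with $v=1$, $H(Q_2|P)\le\lambda E_{Q_2}Z\le|\lambda|\sqrt{2H(Q_2|P)}$, so that $H(Q_2|P)\le2\lambda^2$. Now combine (7), (8) and Lemma 2 with $H=2\lambda^2$. When $n=1$, $V_1$ is constant and Lemma 2 is not needed. $\square$

The next lemma is a quantitative relative of Lemma 5 of Devroye (1983), which states that a nonnegative kernel estimate is never unbiased.

**LEMMA 4.** (*A small bias forces a peaked kernel*). *Let $f$ and $K$ be densities on $R^d$, let $k(x,y)=K(x-y)$, and let $B=\int|K*f-f|$. Then $\delta(p)\le7(B/p^2)^{1/4}$.*

**PROOF OF LEMMA 4.** Let $U$ have density $K$ and be independent of $X$. Then $X+U$ has density $g=K*f$, and

$$\delta(p)=P\{K(U)\le g(X+U)/p\}.$$

Assume that $a=\delta(p)/2>0$. Choose $l>0$ with $P\{g(X+U)>l\}\le a\le P\{g(X+U)\ge l\}$. It follows that $P\{K(U)\le l/p\}\ge a$. We can therefore write $K=aK'+(1-a)K''$, where $K'$ and $K''$ are densities and $K'\le l/(pa)$. The set $A=\{g\ge l\}$ has $g$-mass $a'\ge a$ and volume at most $a'/l$.

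Bobkov and Chistyakov (2014) proved that, for independent random vectors in $R^d$,

$$M(U_1+\dots+U_j)^{-2/d}\ge e^{-1}\sum_{i=1}^jM(U_i)^{-2/d},$$

where $M$ denotes the essential supremum of the density. Thus, for $j\ge3$, the $j$-fold convolution of $K'$ is bounded by $(l/pa)\sqrt{e/j}$.

Let $m=\lceil100/(p^2a^3)\rceil$, and expand the $m$-fold convolution $K^{*m}$ as a binomial mixture. By Chebyshev's inequality, the terms with fewer than $ma/2$ factors $K'$ have total weight at most $4/(ma)\le a'/4$. Each of the other terms is a density bounded by $l\sqrt{2e/(mp^2a^3)}\le l/4$. Hence $\int_AK^{*m}*g\le a'/2$.

On the other hand, $\int|K^{*m}*g-g|\le mB$ by telescoping. Both functions are densities, so $a'/2\le mB/2$. Therefore $a\le mB\le101B/(p^2a^3)$, which proves the lemma. $\square$

The last lemma is a bounded coupling argument of a familiar kind; compare Chatterjee (2008) and Chen and Röllin (2010).

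**LEMMA 5.** (*A Kolmogorov bound*). *If $\sigma>0$, put $T=\sum_id_iD_i(X_i)/(n\sigma^2)$. Then $ET=1$ and*

$$\sup_z|P(Z\le\sigma z)-\Phi(z)|\le4E|T-1|+C/(\sigma^3\sqrt n).$$

**PROOF OF LEMMA 5.** Call the left side $\kappa$. Put $Y=Z/\sigma$, $\eta=1/(\sigma\sqrt n)$, $L=2/\sigma^2$, and abbreviate $D_i(X_i)$ to $D_i$. The variable $Y-\eta D_i$ does not involve $X_i$, and $d_i$ has mean zero given the other observations. So, for Lipschitz $\zeta$,

$$EY\zeta(Y)=\eta\sum_iE\,d_i\{\zeta(Y)-\zeta(Y-\eta D_i)\}. \tag{9}$$

The choice $\zeta(w)=w$ gives $ET=1$.

Let $\xi$ equal one up to $z$, vanish beyond $z+\varepsilon$, and be linear in between. Stein's equation $\zeta'(w)-w\zeta(w)=\xi(w)-\int\xi\varphi$ has a solution with $|\zeta|,|\zeta'|\le2$ (Chen, Goldstein and Shao, 2011, Lemma 2.4). For $|r|\le\eta$, the equation gives

$$|\zeta'(w)-\zeta'(w-r)|\le2\eta(|w|+1)+(\eta/\varepsilon)I_{[z-\eta,\,z+\varepsilon+\eta]}(w).$$

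Since $\eta^2\sum|d_iD_i|\le L$, it follows from (9) that

$$\Big|E\xi(Y)-\int\xi\varphi\Big|\le2E|T-1|+4L\eta+\frac{L\eta}\varepsilon(\varepsilon+2\eta+2\kappa).$$

This holds for every $z$, so $\kappa$ is at most $\varepsilon$ plus the right side. Take $\varepsilon=4L\eta$ and solve for $\kappa$. $\square$

**PROOF OF THEOREM 1.** Let $\nu$ be Lebesgue measure and $A=\int|K|$. Take $k(x,y)=K_h(x-y)/A$ and $b=nf/A$, so that $Z_n=AZ$.

(i) Apply Lemma 4 to $K_h$, and Lemma 3 with $p=B^{1/6}$, which is positive by Lemma 5 of Devroye (1983). Then $\delta(p)\le7B^{1/6}$. If $B^{1/6}>1/4$, use the last assertion of Lemma 3 instead.

(ii) Let $U$ have density $|K|/A$ and be independent of $X$. Then

$$\delta(p)=P\{|K(U)|/A\le h^dg(X+hU)/p\}.$$

Here $g$ is the density of $X+hU$, and $g\to f$ in $L_1$ because $h\to0$. The variables $g(X+hU)$ are tight, since

$$P\{g(X+hU)>M\}\le2\int|g-f|+2\int(f-M/2)_+ .$$

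Also $|K(U)|>0$ almost surely. Thus $\delta(p)\to0$ whenever $p/h^d\to\infty$. The choice $p=h^{d/2}/\lambda_n$ has this property, and $\lambda_n^2p\to0$. Apply Lemma 3.

(iii) In this part, $C$ depends on $K$ and $d$. Let $K$ vanish outside $[-R,R]^d$. Partition $R^d$ into cubes $c$ of side $h$, and let $N_c$ consist of the points within distance $2Rh$ of $c$ in the maximum norm. Each point belongs to at most $C$ of these sets, and $\mu(N_c)\le Cp_h$. We may assume that $Cp_h\le1/2$, since the assertion is otherwise trivial.

For $y\in c$, both $u_i(y)$ and $D_i(y)$ are local to $N_c$. We apply (2) with counting measure, first to finitely many cubes and then, by bounded convergence, to all of them. For $\bar u_i=\sum_c\int_cu_i\,d\mu$ this gives $\operatorname{Var}\bar u_i\le C\sum_c\mu(c)^2\le Cp_h$. Next,

$$F_c=\sum_iI_c(X_i)\{u_i(X_i)-E\bar u_i\}D_i(X_i)$$

is local to $N_c$, and $|F_c|$ is at most twice the number of observations in $c$. Hence

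$$\operatorname{Var}\sum_cF_c\le C\sum_c\{n\mu(c)+n^2\mu(c)^2\}\le C(n+n^2p_h).$$

Since $n\sigma^2T=\sum_cF_c-\sum_i(\bar u_i-E\bar u_i)D_i(X_i)$ and $ET=1$, we obtain $E|T-1|\le C(n^{-1/2}+\sqrt{p_h})/\sigma^2$. Lemma 5 completes the proof. $\square$

**REMARK 2.** No property of $b$ other than integrability was used. Theorem 1 therefore also holds for $\int|f_n-b_n|$, with any nonrandom integrable $b_n$ and with $B$ still denoting $\int|g_h-f|$. This covers $\int|f_n-Ef_n|$, and the $L_1$ goodness-of-fit statistic under arbitrary alternatives.

## 3. Other linear estimates

Histograms and the Bernstein, Fejér and gamma kernel estimates are averages of densities attached to the observations. For all estimates of this form, universal consistency implies the Gaussian approximation.

**THEOREM 2.** *Let $\nu$ be a nonatomic $\sigma$-finite measure, and let $f_n(x)=n^{-1}\sum_ik_n(x,X_i)$, where $k_n$ is nonrandom and each $k_n(\cdot,y)$ is a $\nu$-density. If $J_n=\int|f_n-f|\,d\nu\to0$ in probability for every $\nu$-density $f$, then $\Psi_n(\lambda)\to0$ for every $f$ and every $\lambda$.*

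**PROOF OF THEOREM 2.** Fix $f$, and partition the space into sets $A_1,\dots,A_m$ of probability $1/m$ each. Since $J_n\le2$, consistency implies that the bias tends to zero in $L_1$. Applying this to the densities $mfI_{A_j}$ shows that

$$\sum_j\int_{A_j}\int_{A_j^c}k_n(x,y)\,\nu(dx)\,\mu(dy)\to0 .$$

Pairs $(x,y)$ lying in the same $A_j$ contribute at most $\sum_j\mu(A_j)\int_{A_j}(g/p)\,d\nu=1/(mp)$ to $\delta(p)$. As $m$ is arbitrary, $\delta(p)\to0$ for every fixed $p$. In Lemma 3, let $n\to\infty$ and then $p\to0$. $\square$

## 4. The variance

We return to kernel estimates with $d$, $f$ and $K$ fixed. The variance depends on the ratio of the local bias to the local noise,

$$\tau_n(x)=\frac{\sqrt{nh^d}\,\{g_h(x)-f(x)\}}{\|K\|_2\sqrt{f(x)}},$$

which we set equal to zero where $f=0$. Put

$$\rho(w)=\|K\|_2^{-2}\int K(z)K(z+w)\,dz,\qquad m_n(y)=\int K(z)\{2\Phi(\tau_n(y+hz))-1\}\,dz .$$

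Let $c(a,a';r)$ be the covariance of $\operatorname{sign}(a+N)$ and $\operatorname{sign}(a'+N')$, where $(N,N')$ is a standard normal pair with correlation $r$.

**THEOREM 3.** *Let $K\in L_1\cap L_2$, $\int K=1$, $h\to0$ and $nh^d\to\infty$. For every density $f$,*

$$\sigma_n^2=\operatorname{Var}m_n(X)+E\int_0^1\!\!\iint K(z)K(z')\,c\{\tau_n(X+hz),\tau_n(X+hz');s\rho(z-z')\}\,dz\,dz'\,ds+o(1). \tag{10}$$

*If $K\ge0$, then $\sigma_n\ge c_KE\varphi(\tau_n(X))-o(1)$, where $c_K>0$ depends only on $K$.*

*If $\tau_n(X)\to\tau(X)\in[-\infty,\infty]$ in probability, then $Z_n\to N(0,\sigma^2)$ in distribution, with*

$$\sigma^2=4\operatorname{Var}\Phi(\tau(X))+Ev(\tau(X)),\qquad v(a)=\frac2\pi\|K\|_2^2\int\!\!\int_0^{\rho(w)}\frac{\rho(w)-r}{\sqrt{1-r^2}}\,e^{-a^2/(1+r)}\,dr\,dw$$

*and $v(\pm\infty)=0$. Here $\sigma>0$ unless $\tau(X)=\infty$ almost surely or $\tau(X)=-\infty$ almost surely.*

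**REMARK 3.** Let $K$ be even and bounded, with compact support. Suppose that $f$ has a second-order Taylor expansion at almost every point of $\{f>0\}$, that $nh^d\to\infty$, and that $nh^{d+4}\to\gamma\in[0,\infty)$. Then

$$\tau(x)=\frac{\sqrt\gamma\int K(z)\,z^Tf''(x)z\,dz}{2\|K\|_2\sqrt{f(x)}}$$

is finite, and the limit is nondegenerate. This includes all log-concave densities, and all piecewise smooth densities whatever their jumps, poles or tails.

Degeneracy also occurs. If $f(x)=e^{-|x|}/2$ on the line, $K$ is in addition nonnegative, $h\to0$ and $nh^5\to\infty$, then $\tau=\infty$ and $\operatorname{Var}J_n=o(1/n)$.

**REMARK 4.** For $\int|f_n-Ef_n|$ the proof below applies with $\tau_n=0$. The limit variance $v(0)$ is that of Mason's theorem, which thus holds in every dimension, for every $K\in L_1\cap L_2$ with $\int K=1$, under $h\to0$ and $nh^d\to\infty$.

**PROOF OF THEOREM 3.** We use the notation of Section 2 with $k(x,y)=K_h(x-y)$ and $b=nf$; omitting the factor $1/\int|K|$ affects only constants. Lemma 2 and the proof of Theorem 1(ii) give $\max_i\operatorname{Var}\bar u_i\to0$. Hence, with $i=\lceil sn\rceil$,

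$$\sigma_n^2=\int_0^1\Big\{E\int u_i^2\,d\mu-(E\bar u_i)^2\Big\}ds+o(1). \tag{11}$$

When $a=h^{-d}K(z)\ne0$, put $\chi(y,z)=\Delta\{S_i(y+hz),a\}/a$. Then $|\chi|\le1$, and $\chi=\operatorname{sign}S_i(y+hz)$ if $|S_i(y+hz)|>|a|$. Let $\tilde S_i$ and $\tilde\chi$ be obtained by replacing $X_{i+1},\dots,X_n$ with independent copies. We have

$$Eu_i(y)=\int K(z)E\chi(y,z)\,dz,\qquad Eu_i(y)^2=\iint K(z)K(z')E\{\chi(y,z)\tilde\chi(y,z')\}\,dz\,dz' . \tag{12}$$

By continuity of translation in $L_1$,

$$e_n(y,z)=|f(y+hz)-f(y)|+\int(K^2+|K|)(z-w)\,|f(y+hw)-f(y)|\,dw$$

tends to zero in $L_1(dy\times|K(z)|dz)$. Every subsequence has a further subsequence along which this convergence holds almost everywhere, and it suffices to prove (10) along the latter.

Fix $y,z,z'$ with $f(y)>0$ and $e_n(y,z)+e_n(y,z')\to0$. Put $Y=K(z+(y-X)/h)$ and $Y'=K(z'+(y-X)/h)$. Both have mean $O(h^d)$, and

$$h^{-d}EYY'\to f(y)\|K\|_2^2\,\rho(z-z').$$

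The corresponding limit for $Y^2$ and for $Y'^2$ is $f(y)\|K\|_2^2$. Lindeberg's condition holds because

$$h^{-d}EY^2I_{\{|Y|>\varepsilon\sqrt{nh^d}\}}\le f(y)\int K^2I_{\{|K|>\varepsilon\sqrt{nh^d}\}}+e_n(y,z)\to0,$$

and likewise for $Y'$. Consider the variable

$$\frac{S_i(y+hz)}{\|K\|_2\sqrt{nh^{-d}f(y+hz)}}-\tau_n(y+hz)$$

together with its analogue for $\tilde S_i$ and $z'$. The two sums share $i-1$ observations, so the pair converges to a standard normal pair with correlation $s\rho(z-z')$. On this scale, $a$ tends to zero.

The limiting distribution function is continuous, so the distribution functions converge uniformly. Whatever the values of $\tau_n$, we may therefore replace $\chi$ and $\tilde\chi$ in (12) by $\operatorname{sign}\{\tau_n(y+hz)+N\}$ and $\operatorname{sign}\{\tau_n(y+hz')+N'\}$, with error $o(1)$ in the expectations. Dominated convergence in (11) and (12) proves (10).

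For the second assertion, Mehler's formula gives $c(a,a';r)=\sum_{j\ge1}c_j(a)c_j(a')r^j$, where $\sum_jc_j^2\le1$ and $c_1=2\varphi$. Every power of $\rho$ is positive definite, so each $j$ contributes a nonnegative amount to (10). Keep only $j=1$. If $K\ge0$, then $\rho\ge0$. Since $\rho$ is continuous, there is a cube $A$ with $c_K=\int_AK>0$ and $\rho\ge1/2$ on $A-A$. Thus

$$\sigma_n^2\ge\Big\{\int_AK(z)E\varphi(\tau_n(X+hz))\,dz\Big\}^2-o(1).$$

The assertion follows because the law of $X+hz$ converges to that of $X$ in total variation.

The same fact, together with continuity of translation in measure, shows that $\tau_n(X)\to\tau(X)$ in probability implies $\tau_n(X+hz)\to\tau(X)$ in probability for each $z$. We can then pass to the limit in (10). The second term converges to the expectation, at $a=\tau(X)$, of

$$\|K\|_2^2\int\!\!\int_0^{\rho(w)}c(a,a;r)\,dr\,dw .$$

This equals $v(a)$, since $c(a,a;0)=0$ and $\partial c(a,a;r)/\partial r=(2/\pi)(1-r^2)^{-1/2}e^{-a^2/(1+r)}$. For finite $a$, the inner integral in $v(a)$ is positive whenever $\rho(w)\ne0$. This gives the criterion for $\sigma>0$, and Theorem 1(ii) gives the limit law. $\square$

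## 5. Division by the standard deviation

One might hope that $(J_n-EJ_n)/\sqrt{\operatorname{Var}J_n}$ is asymptotically normal for every density, even when $\sigma_n$ approaches zero. For the usual compactly supported kernels, no consistent bandwidth sequence achieves this.

**THEOREM 4.** *Let $K$ be a bounded density with compact support, and let $h\to0$ and $nh^d\to\infty$. There is a nonnormal law $\mathcal L$, with mean zero and variance one, such that for all $f$ in a dense $G_\delta$ subset of the densities with the $L_1$ metric, $Z_n/\sigma_n$ converges to $\mathcal L$ along a subsequence.*

By the convergence of types theorem, no centering and scaling of $J_n$ yields a nondegenerate normal limit for these densities.

**PROOF OF THEOREM 4.** We give a density fine oscillations, which suppress the fluctuations of the error, and one narrow spike, which supplies nonnormal fluctuations.

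By rescaling, assume that $K$ vanishes outside $[-1,1]^d$. Let $f_*$ be uniform on $[-2,2]^d$, and put $g_*=K*f_*$ and $\beta=g_*-f_*$. Then $\beta=0$ on $[-1,1]^d$. For functions $u$ on $[-3,3]^d$, define

$$\Lambda(u)=\int_{\beta\ne0}u\operatorname{sign}\beta+\int_{\beta=0}|u| .$$

For $0\le m<1$, let $G_m$ be the centered Gaussian element of $L_2([-3,3]^d)$ with covariance

$$\int K(x-y)K(x'-y)f_*(y)\,dy-mg_*(x)g_*(x').$$

Let $\mathcal L$ be the standardized law of $\Lambda(G_0)$.

We first check that $\mathcal L$ is well defined and not normal. The variable $\Lambda(G_0)+\Lambda(-G_0)=2\int_{\beta=0}|G_0|$ is not constant. Hence $\Lambda(G_0)$ is neither constant nor an affine function of the independent standard normal coordinates of $G_0$.

Now $\Lambda(G_0)$ is the supremum of $\int\psi G_0$ over all $|\psi|\le1$ that equal $\operatorname{sign}\beta$ where $\beta\ne0$. Let $s^2$ be the supremum of the variances of these integrals. Then $\Lambda(G_0)$ is an $s$-Lipschitz function of the normal coordinates. Equality in the Gaussian Poincaré inequality holds only for affine functions, so $\operatorname{Var}\Lambda(G_0)<s^2$. But $P\{\Lambda(G_0)>t\}\ge1-\Phi(t/s)$ for all $t>0$, which is impossible for a normal variable with variance less than $s^2$.

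Next, let $f_0$ be a density that is constant on each of finitely many dyadic cubes and zero elsewhere. Fix $0<m<1$ and a point $x_0$ outside the support of $f_0$. Let $r(x)=(-1)^{\lfloor2^lx_1\rfloor}$, where $x_1$ is the first coordinate. Choose $l=l_n$ so large that

$$\int f_0r=0,\qquad\sup_x\Big|\int K(z)r(x\pm hz)\,dz\Big|\le1/n .$$

This is possible because a shift by $2^{-l}$ reverses the sign of $r$ and changes $K_h$ little in $L_1$. Draw the sample from the density

$$f^{(n)}(x)=(1-m)f_0(x)\{1+mr(x)\}+mh^{-d}f_*\{(x-x_0)/h\},$$

which is within $3m$ of $f_0$ in $L_1$. Write $J_n=J'+J''$, where $J''$ is the integral over $x_0+[-3h,3h]^d$. For large $n$, kernels centered in the spike affect only $J''$, and the other kernels affect only $J'$.

By the Efron–Stein inequality, $n\operatorname{Var}J'\le ED^2$, where $D$ is the change in $nJ'$ caused by including the kernel centered at $X_1$. We have $|D|\le1$, and $D=0$ if $X_1$ falls in the spike. Otherwise, except with probability $o(1)$, $X_1$ is more than $2h$ away from the faces of its cube.

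In that case, for $x=X_1+hz$ with $z\in[-1,1]^d$, the variable $S_1(x)/n$ has conditional mean $-m(1-m)f_0(X_1)r(x)+O(1/n)$ and conditional variance $O(1/(nh^d))$. Also $h^{-d}K(z)/n\to0$ uniformly. In the notation of Section 4, it follows that $\chi(X_1,z)=-r(x)$ with conditional probability tending to one, uniformly. Thus

$$D=-\int K(z)r(X_1+hz)\,dz+o_P(1)=o_P(1),$$

and $n\operatorname{Var}J'\to0$.

A change of variables gives $J''=\int|m\beta+\sqrt{m/n}\,G^{(n)}|$, where $G^{(n)}$ is a normalized sum of independent, identically distributed, bounded and centered elements of $L_2([-3,3]^d)$. By the central limit theorem in Hilbert space, $G^{(n)}\to G_m$ in distribution, and the fourth moments of the norms are bounded. The maps $u\mapsto\int(|t\beta+u|-|t\beta|)$ are 1-Lipschitz in $L_1$ and converge pointwise to $\Lambda$ as $t\to\infty$. Hence

$$\sqrt{n/m}\,\Big(J''-m\int|\beta|\Big)\to\Lambda(G_m)$$

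in distribution, with convergence of the first two moments. So, under $f^{(n)}$, the standardized $J_n$ converges to the standardized $\Lambda(G_m)$. As $m\to0$, this law tends to $\mathcal L$, because $G_0$ is distributed as $G_m+\sqrt m\,Ng_*$ with an independent standard normal $N$.

Finally, let $O_j$ be the set of densities for which, for some $n\ge j$, we have $\sigma_n>0$ and the law of $Z_n/\sigma_n$ is at Lévy distance less than $1/j$ from $\mathcal L$. The densities $f_0$ are dense and $m$ can be arbitrarily small, so $O_j$ is dense. For fixed $n$, the law of the bounded variable $J_n$ depends continuously on $f\in L_1$, so $O_j$ is open. By Baire's theorem, $\bigcap_jO_j$ is a dense $G_\delta$. $\square$

## REFERENCES

BEIRLANT, J. and MASON, D. M. (1995). On the asymptotic normality of $L_p$-norms of empirical functionals. *Math. Methods Statist.* **4** 1–19.

BERLINET, A., DEVROYE, L. and GYÖRFI, L. (1995). Asymptotic normality of $L_1$-error in density estimation. *Statistics* **26** 329–343.

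BOBKOV, S. G. and CHISTYAKOV, G. P. (2014). Bounds on the maximum of the density for sums of independent random variables. *J. Math. Sci.* **199** 100–106.

BOUCHERON, S., LUGOSI, G. and MASSART, P. (2013). *Concentration Inequalities.* Oxford University Press, Oxford.

CHATTERJEE, S. (2008). A new method of normal approximation. *Ann. Probab.* **36** 1584–1610.

CHEN, L. H. Y., GOLDSTEIN, L. and SHAO, Q.-M. (2011). *Normal Approximation by Stein's Method.* Springer, Heidelberg.

CHEN, L. H. Y. and RÖLLIN, A. (2010). Stein couplings for normal approximation. arXiv:1003.6039.

CSÖRGŐ, M. and HORVÁTH, L. (1988). Central limit theorems for $L_p$-norms of density estimators. *Probab. Theory Related Fields* **80** 269–291.

DEVROYE, L. (1983). The equivalence of weak, strong and complete convergence in $L_1$ for kernel density estimates. *Ann. Statist.* **11** 896–904.

DEVROYE, L. (1988). The kernel estimate is relatively stable. *Probab. Theory Related Fields* **77** 521–536.

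DEVROYE, L. (1991). Exponential inequalities in nonparametric estimation. In *Nonparametric Functional Estimation and Related Topics* (G. Roussas, ed.) 31–44. Kluwer, Dordrecht.

DEVROYE, L. and GYÖRFI, L. (1985). *Nonparametric Density Estimation: The $L_1$ View.* Wiley, New York.

EGGERMONT, P. P. B. and LARICCIA, V. N. (2001). *Maximum Penalized Likelihood Estimation, Vol. I: Density Estimation.* Springer, New York.

ESSEEN, C. G. (1968). On the concentration function of a sum of independent random variables. *Z. Wahrsch. verw. Gebiete* **9** 290–308.

GAO, F. (2008). Moderate deviations and law of the iterated logarithm in $L_1(R^d)$ for kernel density estimators. *Stochastic Process. Appl.* **118** 452–473.

GAVINSKY, D., LOVETT, S., SAKS, M. and SRINIVASAN, S. (2015). A tail bound for read-$k$ families of functions. *Random Structures Algorithms* **47** 99–108.

GINÉ, E., MASON, D. M. and ZAITSEV, A. YU. (2003). The $L_1$-norm density estimator process. *Ann. Probab.* **31** 719–768.

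HORVÁTH, L. (1991). On $L_p$-norms of multivariate density estimators. *Ann. Statist.* **19** 1933–1949.

LOUANI, D. (2000). Large deviations for the $L_1$-distance in kernel density estimation. *J. Statist. Plann. Inference* **90** 177–182.

MADIMAN, M. and BARRON, A. (2007). Generalized entropy power inequalities and monotonicity properties of information. *IEEE Trans. Inform. Theory* **53** 2317–2329.

ZAITSEV, A. YU. (2014). Estimates of the rate of approximation in the CLT for $L_1$-norm of density estimators. arXiv:1402.1417.

ZAITSEV, A. YU. (2018). Moderate deviations for the $L_1$-norm of kernel density estimators. arXiv:1805.01770.
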